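# The Complexity of Low-Rank Optimal Transport in Low Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank optimal transport seeks the cheapest coupling of nonnegative rank at most $r$. When $r$ is part of the input, known efficient algorithms guarantee only a stationary point or a constant-factor approximation, even in the plane. We study when the global optimum can be approached arbitrarily well. For distance costs of doubling dimension $D$, we compute a $(1+\varepsilon)$-optimal coupling at every rank, with no extra rank, in time $\exp(O((\log n)^{D+1}))$. In the Euclidean plane the time is polynomial. Under the Exponential Time Hypothesis, time $\exp((\log n)^{\Omega(D)})$ is necessary for large fixed $D$, although transport and clustering each admit polynomial-time schemes. For the squared Euclidean cost, some fixed accuracy is NP-hard to reach already in $\mathbb R^3$, where the cost matrix has rank at most five.

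## 1. Introduction

Restricting couplings to have small nonnegative rank is an alternative to entropic regularization of optimal transport (OT). Forrow et al. (2019) introduced this idea for the squared Euclidean cost. Scetbon, Cuturi and Peyré (2021) gave a solver for arbitrary costs and ranks. Its iterations take time linear in the number of points when the cost matrix has low rank, and they singled out two families of costs: squared Euclidean distances and general distances.

**Challenges when computing low-rank OT.** That solver is guaranteed to reach only a stationary point. The problem contains $k$-means (Scetbon and Cuturi, 2022), so it is NP-hard to solve exactly. This says nothing about approximation in low dimension, where $k$-means and $k$-median admit near-linear-time approximation schemes for every $k$ (Cohen-Addad, Feldmann and Saulpic, 2021). Since OT itself is a linear program, one might expect a similar scheme for low-rank OT.

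**Global guarantees.** The closest work is that of Schmidt, Halmos and Raphael (2026), who cluster the pairs of an optimal plan. Given a near-optimal clustering routine, their worst-case ratios are $2+\sqrt2$ for the squared Euclidean cost, $4$ for distances of negative type, and $6$ for general distances. For the related problem of sparse Wasserstein barycenters, Cheng et al. (2026) obtain $3+\varepsilon$ in fixed dimension. Their matching lower bound concerns fair $k$-means with general group constraints, and does not cover transport between two measures.

**Our Contributions.** We prove the following results for $n$-point measures, with the rank as part of the input.

| Cost | Time for a $(1+\varepsilon)$-approximation | Lower bound for some fixed $\varepsilon$ |
|---|---|---|
| Euclidean distance in $\mathbb R^2$ | $n^{O(1)}$ | |
| Distance of doubling dimension $D$ | $\exp(O((\log n)^{D+1}))$ | $\exp((\log n)^{\Omega(D)})$ under ETH |
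| $\Vert x-y\Vert_p^p$ in $\mathbb R^3$, any $p>1$ | | NP-hard |

The lower bounds hold even if the output may exceed the rank by a small constant factor, and even if only its ordinary rank is counted.

**Differences with previous work.** Our algorithm uses the random decompositions of Arora (1998) and Talwar (2004). Separate treatment of badly cut balls appears in Cohen-Addad, Feldmann and Saulpic (2021). Cohen-Addad (2020) obtained the analogous upper bounds for capacitated $k$-median. We extend these methods to a cost that is bilinear in two unknown measures.

The main new ideas are in the lower bounds. A trace inequality shows that a rank constraint can force discrete choices in a flow. We then superpose many scaled copies of a hard flow problem, and show that their optimality gaps add up while their total cost stays bounded. The recursive geometry follows Laakso (2002). Long wires in $\mathbb R^3$ were used by de Berg et al. (2010) for the traveling salesman problem with squared distances.

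## 2. Discrete Low-Rank Optimal Transport

**Couplings as sums of components.** Let $\mu,\nu$ be discrete measures of equal mass with weights $a,b$. Let $C$ be the matrix of a cost $c$, and let $\Pi_{a,b}(r)$ be the set of couplings of nonnegative rank at most $r$. Define
$$\mathrm{LOT}_r\triangleq\min_{P\in\Pi_{a,b}(r)}\langle C,P\rangle .$$
A *component* is a pair $(q,q')$ of nonnegative measures with the same mass $g>0$. It represents the matrix $qq'^T/g$, whose cost is $\operatorname{cost}(q,q')\triangleq q^TCq'/g$. The elements of $\Pi_{a,b}(r)$ are the couplings that are sums of at most $r$ components. We write $\operatorname{rk}$ for ordinary rank.

If $c$ is a distance, every component has a *center* $z$ in its support such that
$$\int c(\cdot,z)\,d(q+q')\le 3\operatorname{cost}(q,q').\tag{1}$$
Indeed, draw $X\sim q/g$ and $Y,Z\sim q'/g$ independently, and use $c(Y,Z)\le c(Y,X)+c(X,Z)$.

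**Inputs and hypotheses.** An *instance of size $n$* consists of two uniform measures on $n$ points each, with repetitions allowed, and a rank $r\le n$. Merging repeated points preserves $\mathrm{LOT}_r$ and does not increase the rank of a coupling. We rescale masses freely.

A distance has *doubling dimension* at most $D$ if every set is a union of $2^D$ sets of at most half its diameter. The Exponential Time Hypothesis (ETH; Impagliazzo and Paturi, 2001) excludes $2^{o(N)}$-time algorithms for 3-SAT with $N$ variables. Our lower bounds extend to randomized algorithms under the randomized versions of the hypotheses. Constants in running times may depend on the dimension and on the accuracy $\varepsilon$.

## 3. Approximating the Optimal Low-Rank Coupling

We first give the algorithm, then the reduction behind both lower bounds. Proofs are in the supplementary material.

### 3.1 An Approximation Scheme for Distance Costs

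Each component can be replaced by one supported on a bounded number of points in a cell of a random tree. Cells then interact only through the mass they exchange, which we compress into short messages.

**Proposition 1.** *Fix $D$ and $\varepsilon>0$. Let $\mu,\nu$ be arbitrary probability measures on $n$ points, let $c$ be a distance of doubling dimension at most $D$, and let $\eta\in(0,1/2)$. For any $r$, a randomized algorithm returns $P\in\Pi_{a,b}(r)$ with*
$$\mathbb E\langle C,P\rangle\le(1+\varepsilon)\mathrm{LOT}_r+\eta\operatorname{diam}$$
*in time $n\eta^{-O(1)}+\exp(O(\log^{D+1}(1/\eta)))$. For the Euclidean distance in $\mathbb R^d$, $d\ge2$, the exponent $D+1$ can be replaced by $d-1$.*

The next result removes the additive term. Call a set *balanced* if $\mu$ and $\nu$ give it the same mass.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. Consider an instance of sufficiently large size $n$, with a distance cost and unit masses. In polynomial time one can find $\varrho\le\mathrm{LOT}_r$ and a partition into balanced parts of diameter at most $n^{O(1/\varepsilon)}\varrho$ with the following property. Some coupling of cost at most $(1+\varepsilon)\mathrm{LOT}_r$ is a sum of at most $r$ components, each supported in one part.*

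**Theorem 1.** *Fix $D$ and $\varepsilon>0$. For every instance of size $n$ whose cost is a distance of doubling dimension at most $D$, one can compute $P\in\Pi_{a,b}(r)$ such that, with probability at least $2/3$,*
$$\langle C,P\rangle\le(1+\varepsilon)\mathrm{LOT}_r .$$
*The time is $\exp(O((\log n)^{D+1}))$. For the Euclidean distance in $\mathbb R^d$, $d\ge 2$, it is $\exp(O((\log n)^{d-1}))$, which is polynomial for $d=2$.*

### 3.2 Rank Constraints and Switch Networks

A lower bound must account for all couplings, including those whose components overlap. The following inequality does this.

**Proposition 3.** *Every square row-stochastic matrix $A$ satisfies*
$$\operatorname{rk}(A)\ge\sum_v\Big[A_{vv}+\tfrac13A_{vv}(1-A_{vv})-\tfrac13\sum_{v'\ne v}A_{vv'}A_{v'v}\Big].$$

Keeping all the mass of a point in place uses one unit of rank. Keeping only a fraction uses more than that fraction, unless mass also moves back and forth between points, which has a transport cost. We use this to simulate the following problem.

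**Definition 1.** A *switch network* is a connected directed multigraph on a vertex set $V$, with rational lengths $\ell_e>0$ and offsets $t_e$. Each edge is either *plain* or a *switch* with a rational size $u_e>0$. The energy of a circulation $f$, that is, of a real flow with zero divergence, is
$$\mathcal E(f)\triangleq\sum_{e\text{ plain}}\ell_e|f_e-t_e|+\frac1{42}\sum_{e\text{ switch}}\ell_e\operatorname{dist}(f_e-t_e,\{0,u_e\}).$$
A circulation is *clean* if the second sum vanishes. Let $\mathcal E_{\min}$ and $\mathcal E_{\rm clean}$ be the minimum energies over all circulations and over clean ones.

A *resolution* consists of a price $\lambda>0$ and a step $w_e$ for each switch, such that
$$\ell_e/w_e\in42\mathbb N,\qquad\theta_e\triangleq\lambda/(w_eu_e)\in\{1/2,1\}.$$
Subdividing each switch into steps gives a graph $G$, with undirected shortest-path distance $c_G$. A symmetric cost $c$ on its vertices is *compatible* if $c(v,v)=0$, $c\ge c_G$, and $c(v,v')$ is at most the length of any edge joining $v$ and $v'$.

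**Proposition 4.** *Given a switch network, a resolution, a compatible cost and $\zeta\in(0,1)$, one can compute masses $a,b$ on $G$ and a number $0\le B\le\lambda|V|+2\sum_{e\text{ switch}}\ell_eu_e$ such that:*

1. *every coupling $P$ satisfies $(1+\zeta)\langle C,P\rangle+\lambda\operatorname{rk}(P)\ge B+\mathcal E_{\min}$;*
2. *$\min_r(\mathrm{LOT}_r+\lambda r)\le B+\mathcal E_{\rm clean}+\zeta$.*

*Suppose $J$ bounds the number of edges of $G$, their inverse lengths, all $|t_e|$ and $u_e$, a common denominator of the offsets and sizes, and $\lambda$, $\max c$ and $1/\zeta$. Then the masses rescale to an instance of size $J^{O(1)}$.*

Say that an algorithm is *$\varepsilon$-accurate* if it returns a coupling $P_r$ with
$$\operatorname{rk}(P_r)\le(1+\varepsilon)r,\qquad\langle C,P_r\rangle\le(1+\varepsilon)\mathrm{LOT}_r.$$
Run it for all $r\le n$ and put $\Phi\triangleq\min_r[\langle C,P_r\rangle+(1+\varepsilon)\lambda r]$. Proposition 4 gives
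$$\frac{B+\mathcal E_{\min}}{1+\zeta}\le\Phi\le(1+\varepsilon)(B+\mathcal E_{\rm clean}+\zeta).\tag{2}$$

Both lower bounds apply (2) to the following gap problem.

**Proposition 5.** *There is $\kappa\in(0,1)$ for which the following is NP-hard. The input is a bipartite directed graph $\Gamma$ with $m$ vertices and maximum degree three. Each arc $\alpha$ has a size $u_\alpha\in\{1,2\}$ and an integer $t_\alpha\in[-u_\alpha,0]$. With $Z_\alpha\triangleq\{t_\alpha,t_\alpha+u_\alpha\}$, distinguish between:*

- ***Yes:** some circulation $z$ has $z_\alpha\in Z_\alpha$ for all $\alpha$.*
- ***No:** every real flow $z$ satisfies*
$$\#\{v:|\operatorname{div}z(v)|\ge\tfrac12\}+4\sum_\alpha\operatorname{dist}(z_\alpha,Z_\alpha)\ge\kappa m.\tag{3}$$

### 3.3 Quasi-Polynomial Time Is Necessary

**Theorem 2.** *Assume ETH. There are absolute constants $\varepsilon_0,\beta,D_0>0$ such that, for every $D\ge D_0$, no $\varepsilon_0$-accurate algorithm for distance costs of doubling dimension at most $D$ runs in time $\exp((\log n)^{\beta D})$.*

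Together with Theorem 1, this identifies the complexity as $\exp((\log n)^{\Theta(D)})$ under randomized ETH.

The proof represents the vertices of $\Gamma$ by parallel wires of length one, and its arcs by switches of length $1/T$. Fitting $m$ wires in dimension $D$ requires only $T=m^{O(1/D)}$. The resulting gap is of order $T^{-2}$, which is too small on its own. We therefore replace each wire segment by a copy of the whole construction, and repeat this $T^2$ times. The flows at successive scales form a martingale, so their quadratic energies add. The gap becomes constant while $\log n$ remains $m^{O(1/D)}$.

**Remark 1.** Theorem 2 also holds for minimizing $W_1(\mu,\rho)+W_1(\rho,\nu)$ over measures $\rho$ with at most $r$ atoms. This is the distance analogue of the objective of Forrow et al., and is exactly balanced two-color fair $k$-median (Chierichetti et al., 2017). Indeed, gluing through $\rho$ gives a coupling of rank at most $r$ and no larger cost. The proof of Proposition 4(2) also bounds this objective, with one atom per component.

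### 3.4 The Squared Euclidean Cost

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ such that, for every fixed $p>1$, no polynomial-time algorithm is $\varepsilon_0$-accurate for the cost $\Vert x-y\Vert_p^p$ on $\mathbb R^3$, unless $\mathrm P=\mathrm{NP}$.*

**Remark 2.** For $0<p\le1$ this cost is a distance of bounded doubling dimension, so Theorem 1 applies. Unless NP has quasi-polynomial algorithms, $p=1$ is therefore the exact threshold for quasi-polynomial schemes in every fixed dimension $d\ge3$. For $p=2$, Theorem 3 also rules out polynomial reductions with arbitrarily small loss from low-rank OT to OT and fixed-dimensional $k$-means, unless $\mathrm P=\mathrm{NP}$.

**Conclusion.** A cost matrix of constant rank makes local iterations cheap, but it does not make the global optimum approximable to every accuracy. A low-dimensional distance does, in quasi-polynomial time, and in general that time is needed. Our constants are not practical. Two cases remain open: a polynomial scheme for the Euclidean distance in dimension $d\ge3$, and the costs with $p>1$ in the plane.

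# Supplementary Material

Section A proves the upper bounds. Section B establishes the reduction from switch networks and the gap problem. Sections C and D prove the two lower bounds.

## A. The Approximation Scheme

### A.1 Proof of Proposition 1

Normalize the diameter to one and assume $\varepsilon\le1/2$. It suffices to obtain error $O(\varepsilon)\mathrm{LOT}_r+O(\eta)$, with constants depending only on the dimension.

For a signed measure $\sigma$ of mass zero, write $\Vert\sigma\Vert=W_1(\sigma^+,\sigma^-)$. Take any $r$ components of total mass one, and push their two sides through optimal plans to $\mu$ and $\nu$. By the triangle inequality, this gives an element of $\Pi_{a,b}(r)$ of cost at most
$$\sum_k\operatorname{cost}(q_k,q_k')+\Big\Vert\mu-\sum_kq_k\Big\Vert+\Big\Vert\nu-\sum_kq_k'\Big\Vert.\tag{4}$$

**Discretization.** Move the points to an $\eta$-net. In $\mathbb R^d$, use the centers of a grid of side $\eta$. This leaves $N=\eta^{-O(1)}$ points, so we may assume $r\le N$. Round the marginals to multiples of $\delta=1/\lceil N/\eta\rceil$. By (4), solutions transfer in both directions with loss $O(\eta)$.

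Next round the component masses of an optimal solution to multiples of $\delta$, keeping their sum equal to one. Shrink the components rounded down and give the freed mass to the others. Adding mass $t$ to both sides of a component raises its cost by at most $2t$, so the loss is at most $2r\delta\le2\eta$.

With these masses fixed, optimizing all the $q_k$ is a transportation problem, and so is optimizing all the $q'_k$. Choose optimal vertices in turn. Every entry of every component is then a multiple of $\delta$. Call the result the *reference solution*.

**Random tree.** We use the standard random hierarchical partition (Talwar, 2004; Cohen-Addad, Feldmann and Saulpic, 2021). It has scales $s=\eta,2\eta,\dots,2^L\eta$, with $L=O(\log(1/\eta))$, and the following properties:

- The root contains all data points, and each leaf contains one.
- A cell $K$ of scale $s_K$ has diameter $O(s_K)$ and $O(1)$ children.
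- The data points within distance $t$ of a given data point are split at scale $s$ with probability $O(t/s)$.

In $\mathbb R^d$, use closed dyadic cubes shifted by random multiples of $\eta$. If $s(x,z)$ is the scale of the smallest cell containing both $x$ and $z$, summing over scales gives
$$\mathbb E\,s(x,z)\le\eta+O(L)\,c(x,z).\tag{5}$$

Let $\gamma\in(\varepsilon^3/2,\varepsilon^3]$ be a power of two. The *sites* of $K$ form a $\gamma s_K$-net of $K$. In $\mathbb R^d$, take instead the vertices of its subdivision into cubes of side $\gamma s_K$. The number of sites depends only on $\varepsilon$ and the dimension. The data point of a leaf is one of its sites.

**Localizing a component.** Consider a reference component of mass $g$, cost $g\bar c$ and center $z$. Call a point *far* if its distance to $z$ exceeds $\bar c/\varepsilon$. Let $K$ be the largest cell containing $z$ with $s_K\le\bar c/\varepsilon^2$.

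Suppose $K$ exists and contains every data point that is not far. Make $K$ the *host* of the component. Let $\pi$ send far points to the site nearest to $z$, and all other points to their nearest site. Then
$$c(x,\pi x)+c(\pi x,\pi y)+c(\pi y,y)\le c(x,y)+O(\gamma s_K)+2c(y,z)\mathbf 1_{x\text{ far}}+2c(x,z)\mathbf 1_{y\text{ far}}.$$
Within the component, $x$ and $y$ are independent. By (1) and Markov's inequality, the extra terms have mean $O(\varepsilon\bar c)$.

Otherwise, host the component at the leaf of $z$ and set $\pi\equiv z$. By (1), the mean loss is at most $2\bar c$. This case has probability $O(\varepsilon)$ unless $\bar c<\eta$.

Replace each component by its image under its map $\pi$. The cost of these images, plus the cost of all moves $x\to\pi x$ and $y\to\pi y$, has expectation at most $(1+O(\varepsilon))\mathrm{LOT}_r+O(\eta)$.

**Messages.** We treat the source side; the target side is identical. Let $q_K$ be the total source measure of the localized components hosted by $K$. Let $\mu_K=\mu|_K$ for leaves and $\mu_K=0$ otherwise. For any signed measures $\sigma_K$ with $\sigma_{\rm root}=0$,
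$$\Big\Vert\mu-\sum_Kq_K\Big\Vert\le\sum_K\Big\Vert\mu_K+\sum_{K'\text{ child of }K}\sigma_{K'}-q_K-\sigma_K\Big\Vert,\tag{6}$$
where a term of nonzero mass is infinite.

For each move $x\to\pi x$, follow the tree path from the leaf of $x$ to the host. At every cell $K$ of this path except the highest, add the moved mass to $\sigma_K$ at a *waypoint*. Use a positive sign on the way up and a negative sign on the way down.

In a general metric, the waypoint is $x$ on the way up and $\pi x$ on the way down. In $\mathbb R^d$, it is respectively the last or the first point of the segment $[x,\pi x]$ in $K$. Since $x$ is interior to its cells, these points occur in order along the segment. Each lies on $\partial K$ or is a site of $K$, because a site of an ancestor that lies in $K$ is also a site of $K$.

In both cases the distances between consecutive points, from $x$ through the waypoints to $\pi x$, sum to $c(x,\pi x)$. So the right side of (6) is at most the cost of the moves.

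Let $V_K$ be the total unsigned mass recorded at $K$. The scales along one path sum to $O(s(x,z)+\bar c/\varepsilon^2)$. Set $\rho=\varepsilon^3/L$. Then (1) and (5) give
$$\rho\,\mathbb E\sum_Ks_KV_K\le O(\varepsilon)\mathrm{LOT}_r+O(\eta).\tag{7}$$

**Compressing the messages.** In each cell choose $N_0$ *ports*, so that every possible waypoint is within $O(\rho s_K)$ of a port. Join them by a tree of length at most $\Theta s_K$. In a doubling metric, a net gives $N_0,\Theta=O(\rho^{-D})$. In $\mathbb R^d$, a grid on $\partial K$ together with the sites gives
$$N_0=O(\rho^{1-d}+\gamma^{-d}),\qquad\Theta=O(\rho^{2-d}+\gamma^{-d}).$$
Put $N_1=\lceil\Theta/\rho\rceil$.

Treat the upward and downward contributions to $\sigma_K$ separately. Each has a mass $v\in\delta\mathbb Z\cap[0,1]$. Move it to the ports. Then round its entries to multiples of $v/N_1$ by pushing remainders toward a root of the port tree. This preserves mass and moves at most $v/N_1$ along each tree edge. The total cost is $O(\rho s_Kv)$.

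Each message occurs in two terms of (6), so (7) bounds the expected loss. The number of possible messages per cell is at most $(1+1/\delta)^24^{N_0+N_1}$. This is $\exp(O(L^{D+1}))$ in general and $\exp(O(L^{d-1}))$ in $\mathbb R^d$.

**Dynamic program.** Minimize the cost of at most $r$ hosted components, plus the right side of (6) for both sources and targets. The state of a cell consists of its two messages and the number of components in its subtree.

A cell has boundedly many sites, so it has $\delta^{-O(1)}$ possible components. A knapsack recursion finds their least total cost for each count and each pair of total measures. A transition enumerates these choices and the states of the $O(1)$ children, and solves two transport problems.

The program finds a solution at least as good as the one constructed above. By (4) and (6), it yields the required coupling. Moving the input to the net and lifting the factors back takes time $n\eta^{-O(1)}$. ∎

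### A.2 Proof of Proposition 2

Join two points when their distance is at most a threshold. Let $\varrho$ be the smallest threshold for which there are at most $r$ connected classes, all balanced. Call these classes *groups*. Using one component per group gives $\mathrm{LOT}_r\le2n^2\varrho$. This settles the case $\varrho=0$.

If $\varrho>0$, consider the classes just below that threshold. If one is unbalanced, at least one unit of mass must move between classes. Otherwise there are more than $r$ classes. Aggregate an optimal coupling over them and normalize its rows. The resulting stochastic matrix has rank at most $r$, hence trace at most $r$. Each class has mass at least one, so again one unit moves between classes. Thus $\varrho\le\mathrm{LOT}_r$.

Fix optimal components. By pigeonhole, for some $2\le j\le\lceil1/\varepsilon\rceil+1$ and $\theta=n^{-10j}$, those with mass in $(\theta,n^{10}\theta]$ cost at most $\varepsilon\mathrm{LOT}_r$ in total. Define the parts as the connected classes at threshold
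$$\Delta=6n^{10\lceil1/\varepsilon\rceil+12}\varrho\ge3\,\mathrm{LOT}_r/\theta.$$
They are unions of groups and have diameter at most $2n\Delta$.

Mark every entry of a component of mass at most $\theta$. Also mark every entry with an endpoint farther than $\Delta$ from the center of its component. By (1), the marked mass is at most $(n+1)\theta$.

Viewed as arcs between groups, the entries of all components form a nonnegative circulation. Decompose it into simple cycles, each with at most $n$ arcs. Delete the cycles containing a marked arc. This deletes mass at most $2n^2\theta$, and the missing mass is balanced in each group.

Replace the remainder of each component by the component with the same two marginals. It lies in one part. By (1), its cost is at most three times the original cost. If its original mass was $g>n^{10}\theta$, the factor is at most $g/(g-2n^2\theta)\le1+\varepsilon$. The total cost is therefore at most $(1+3\varepsilon)\mathrm{LOT}_r$.

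Finally, choose a source point $x_0$ in each group. Some remaining component has mass at least $1/(2n)$ at $x_0$. Add the group's missing source and target mass to that component. The mean distance from $x_0$ to its target side is $O(n\,\mathrm{LOT}_r)$. By the triangle inequality, the same bound holds for its source side and for every group attached to it. The added cost is $O(n^3\theta\,\mathrm{LOT}_r)\le\varepsilon\mathrm{LOT}_r$. Rescaling $\varepsilon$ finishes the proof. ∎

### A.3 Proof of Theorem 1

Repeat all points equally if needed to make $n$ large, and apply Proposition 2. For each part and each rank up to $r$, run Proposition 1 with $\eta=n^{-O(1/\varepsilon)}$. Choose $\eta$ so that the additive errors over the parts sum to at most $\varepsilon\varrho$.

Keep the best of $O(\log n)$ runs. By Markov's inequality and a union bound, with probability at least $2/3$ every excess cost is at most twice its bound in expectation. A knapsack recursion then distributes the rank among the parts. The total cost is at most $(1+O(\varepsilon))\mathrm{LOT}_r$. ∎

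## B. Switch Networks

### B.1 Proof of Proposition 3

The matrix $A$ has at most $\operatorname{rk}(A)$ nonzero eigenvalues, counted with multiplicity. All lie in the closed unit disc. The harmonic function $\operatorname{Re}(4z-z^2)$ is at most $3$ on that disc, since on its boundary
$$3-4\cos t+\cos2t=2(1-\cos t)^2\ge0.$$
Hence $3\operatorname{rk}(A)\ge4\operatorname{tr}A-\operatorname{tr}A^2$. Expanding the traces gives the claim. ∎

### B.2 Proof of Proposition 4

**Construction.** Divide each switch $e$ into *cells* of $8-2\theta_e\in\{6,7\}$ steps, oriented like $e$. Give the first four steps of a cell the offset $t_e$. Give the other $4-2\theta_e$ steps the offset $t_e+u_e$.

The vertices after the first and third steps of a cell are *light*, and we set $a_v=b_v=u_e$ there. All other vertices of $G$ are *heavy*. For a large integer $M$, set
$$a_h=M,\qquad b_h=M+\operatorname{div}t(h),$$
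where divergence is outflow minus inflow. Then $a-b=-\operatorname{div}t$, and $0<b\le2a$ for $M$ large. Define
$$B=\lambda\,\#\{\text{heavy vertices}\}+\sum_{\rm cells}4w_eu_e.$$
A cell adds at most $6-2\theta_e$ heavy vertices, of total price at most $4w_eu_e$. Its length is at least $6w_e$, so $B$ satisfies the stated bound.

**Part 1.** Let $A=\operatorname{diag}(a)^{-1}P$, and let $S_{vv'}=\min(P_{vv'},P_{v'v})$ for $v\ne v'$. Route the off-diagonal entries of $P-S$ along shortest paths. Their net flow $F$ has divergence $a-b$. So $f=F+t$ is a circulation, and it is constant along each switch. Moreover,
$$\langle C,P\rangle\ge\sum_{v\ne v'}S_{vv'}c_G(v,v')+\sum_{\text{edges of }G}\text{length}\times\text{traffic},\tag{8}$$
where the traffic on an edge is the mass routed through it in either direction. It is at least $|F|$.

Fix a light vertex $v$ and drop the index $e$. Put $p=A_{vv}$ and $y=\sum_{v'\ne v}S_{vv'}/u$. Put $\phi=|F|/u$, which is the same on its two edges. In units of $wu$, we charge three amounts to $v$.

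- The first sum in (8) supplies $2y$. Light vertices are nonadjacent, so $c_G(v,v')$ is at least the sum of the steps at its light endpoints.
- The two edges at $v$ supply $2\max(\phi,1-p-y)$. Routed mass $u(1-p-y)$ starts at $v$, and the same amount ends there.
- Proposition 3 supplies $\theta\big(p+p(1-p)/3-2y/3\big)$ from $\lambda\operatorname{rk}(P)$. Indeed $\max(P_{vv'},P_{v'v})\le2a_{v'}$, so $A_{vv'}A_{v'v}\le2S_{vv'}/u$.

For $\theta=1$, the three amounts sum to
$$1+\phi+|\phi-(1-p-y)|+\frac y3+\frac{p(1-p)}3\ \ge\ 1+\phi+\frac16\operatorname{dist}(\phi,\{0,1\}),$$
because $\min(p,1-p)\le2p(1-p)$. For general $\theta$, their sum is at least $\theta$ times this bound plus $2(1-\theta)\phi$. The charge to $v$ is therefore at least
$$\lambda+(2-\theta)w|F|+\frac{\theta w}6\operatorname{dist}(|F|,\{0,u\}),\qquad F=f_e-t_e.$$

A cell has two light vertices, and its other edges supply $(4-2\theta)w|F-u|$. Use $\lambda=\theta wu$ and $|F|+|F-u|=u+2\operatorname{dist}(F,[0,u])$. The cell then contributes at least
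$$4wu+\frac w6\operatorname{dist}(F,\{0,u\}).$$
Its length is at most $7w$, which gives the coefficient $1/42$ in $\mathcal E$. Each plain edge contributes at least $\ell_e|f_e-t_e|$.

Finally, a heavy vertex contributes at least $\lambda-\frac43\lambda(1-A_{hh})$ through Proposition 3. If $\ell_{\min}$ is the least edge length in $G$, then
$$M\ell_{\min}\sum_h(1-A_{hh})\le\langle C,P\rangle.$$
Taking $M\ge4\lambda/(3\zeta\ell_{\min})$ proves Part 1.

**Part 2.** We may assume a clean circulation exists. Take an optimal one and put $F=f-t$. Its restriction to the plain edges carries no cycle of flow, since cancelling a cycle would reduce the energy. Thus $\sum|F|\le J^{O(1)}$.

At a light vertex $v$, the flow is $0$ or $u$. If it is $0$, use the component $(u\delta_v,u\delta_v)$. For each heavy vertex $h$, form one component as follows.

- Its source side is $M\delta_h$, plus $u\delta_v$ for each light neighbor $v$ sending flow to $h$.
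- Its target side places $|F|$ at the other end of each edge along which flow leaves $h$, and places the remaining mass at $h$.

For large $M$ the remaining mass is nonnegative. The identity $\operatorname{div}F=a-b$ shows that the marginals are correct.

In the component of $h$, pairs with neither endpoint at $h$ have total mass $J^{O(1)}/M$. The other pairs cost at most $\int c(\cdot,h)\,d(q+q')$. Summed over $h$, these integrals are at most $\sum\text{length}\times|F|$.

Consider a cell. If its light vertices carry flow $0$, their two components and the last edges contribute $2\lambda+(4-2\theta)wu=4wu$. If they carry flow $u$, the first four edges contribute $4wu$. Hence the cost plus $\lambda$ times the number of components is at most $B+\mathcal E_{\rm clean}+J^{O(1)}/M$. A choice $M=J^{O(1)}$ meets all requirements. ∎

### B.3 Proof of Proposition 5

We use the following theorem of Petrank (1994). Consider three-dimensional matching on three sets of size $N$, with every element in at most three triples. For some $\kappa_0>0$, it is NP-hard to distinguish the existence of a perfect matching from the case where every matching has size at most $(1-\kappa_0)N$.

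Let the vertices of $\Gamma$ be the elements and the triples, so $m\le6N$. Each triple receives an arc of size $2$ from its first element, and sends arcs of size $1$ to its other two elements. Prescribe divergence $2$ on the first set, $-1$ on the other two sets, and $0$ on triples.

Compute an integral flow $0\le\bar f\le u$ with this divergence. If none exists, there is no perfect matching and we are done. Otherwise put $t=-\bar f$. A perfect matching gives a flow $f$ with this divergence and $f_\alpha\in\{0,u_\alpha\}$. Then $z=f-\bar f$ proves the Yes case.

Conversely, round any real flow $z$ to a nearest $z'\in\prod_\alpha Z_\alpha$. Call a vertex *bad* if the integer $\operatorname{div}z'$ is nonzero there. At a bad vertex, either $|\operatorname{div}z|\ge1/2$ or the incident rounding errors sum to at least $1/2$. So the left side of (3) bounds the number of bad vertices.

Under the flow $z'+\bar f$, each good element of the first set selects exactly one triple. Discard selected triples that are bad or contain a bad element. The remaining triples are disjoint, and each bad vertex causes at most three losses. In the No case there are thus at least $\kappa_0N/3\ge\kappa_0m/18$ bad vertices. ∎

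## C. Proof of Theorem 2

Fix an integer $d\ge1$ and an instance $\Gamma$ of Proposition 5. Add isolated vertices so that $m=k^d$ with $k$ even. For large instances this at most doubles $m$, so we halve $\kappa$. Set
$$\tau=4dk,\qquad T=\lceil2^{13}/\kappa\rceil\,\tau,\qquad L=T^2.$$

### C.1 The network

**One block.** The block has layers $0,\dots,T$. Its *window* consists of the layers from $(T-\tau)/2$ to $(T+\tau)/2$.

By König's theorem, the arcs of $\Gamma$ split into three matchings. For each matching, place the vertices of $\Gamma$ bijectively on $\{0,\dots,k-1\}^d$ so that matched vertices are grid neighbors. This is possible because $k$ is even. Use the three placements at the first, middle and last layers of the window.

Any permutation of this grid can be realized in $(2d-1)k\le\tau/2$ rounds of disjoint swaps of neighbors (Alon, Chung and Graham, 1994). We can therefore interpolate by bijections $\pi_j$, one per layer, which move each vertex by at most one grid step and are constant outside the window.

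The *wire* of a vertex $v$ visits the points
$$\big(j,\ \min\{\pi_j(v),(j-1)^+,(T-1-j)^+\}\big)\in\mathbb Z^{1+d},\qquad j=0,\dots,T,$$
with the minimum taken coordinatewise. These points are the vertices of the block, and each layer is a full cube. The wires are disjoint on layers $k$ through $T-k$. They merge toward two terminals, each of degree one.

The block has three kinds of edges:

- *Horizontal edges* are the steps of the wires, oriented by increasing $j$. Coinciding steps are identified.
- *Rungs* join vertices in the same layer at $\ell_\infty$-distance one.
- For each arc $\alpha$, a *switch* joins the corresponding wires in the layer assigned to its matching.

Rungs and switches are called *vertical*.

**Recursion.** Start with one horizontal edge of length one and weight one, which forms generation $0$. In each of $L$ rounds, replace every horizontal edge $e$, of length $\ell_e$ and weight $U_e$, by a block with the following data:

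- All edges have length $\ell_e/T$.
- A horizontal edge used by $i$ wires has weight $iU_e/m$.
- Rungs are plain and have offset zero.
- Switch $\alpha$ has size $u_\alpha U_e/(mT)$ and offset $t_\alpha U_e/(mT)$.

Finally, replace each horizontal edge $e$ of generation $L$ by a path of $T$ plain edges of length $\ell_e/T$. Their offsets are $U_e(-1+(2j-1)/T)$ for $j=1,\dots,T$.

### C.2 The energy gap

Put $\omega_e=\ell_eU_e$. These numbers sum to one over each generation. Given a circulation $f$, let $x_e$ be the net flow through the subnetwork replacing $e$, divided by $U_e$. At the root, $x_e=0$.

A block meets the rest of the network only at its terminals, and vertical edges stay within layers. Every cut between consecutive layers therefore carries flow $U_ex_e$. Writing $e'\prec e$ for the horizontal edges of the block replacing $e$, we obtain the martingale identities
$$\sum_{e'\prec e}\omega_{e'}=\omega_e,\qquad\sum_{e'\prec e}\omega_{e'}x_{e'}=\omega_ex_e.\tag{9}$$

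Let $H(x)=x^2/2$ for $|x|\le1$ and $H(x)=|x|-1/2$ otherwise. Then $\frac12\int_{-1}^1|x-t|\,dt=\frac12+H(x)$. The energy of a final path is $\omega_e$ times a midpoint sum for this integral at $x=x_e$, and that sum has error at most $1/T$.

For an edge $e$ of generation less than $L$, define
$$\Psi_e=\sum_{e'\prec e}\omega_{e'}\big(H(x_{e'})-H(x_e)\big)+\text{energy of the vertical edges of its block}.$$
Both terms are nonnegative, the first by (9) and convexity. Telescoping gives
$$\Big|\mathcal E(f)-\frac12-\sum_e\Psi_e\Big|\le\frac1T.\tag{10}$$

**Yes case.** Let $z$ be the circulation on $\Gamma$, and define $f$ from the root down. In the block of $e$, switch $\alpha$ carries $z_\alpha U_e/(mT)$ and the rungs carry nothing. Between layers $j$ and $j+1$, wire $v$ carries
$$\frac{U_e}m\Big(x_e+\frac{y_v(j)}T\Big),$$
where $y_v(j)$ is the net amount of $z$ entering $v$ in layers up to $j$. Flows of merged wires add. This defines a clean circulation.

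At most three terms contribute to $y_v$. Each has absolute value at most $2$, and they sum to zero. Hence $|y_v|\le2$, and $y_v$ vanishes outside the window. Since $H(x)\le x^2/2$, the identities (9) give
$$\sum_e\Psi_e\le\frac12\sum_{e\text{ of generation }L}\omega_ex_e^2=\frac12\sum_e\sum_{e'\prec e}\omega_{e'}(x_{e'}-x_e)^2\le\frac L2\cdot\frac\tau T\cdot\frac4{T^2}.$$
The last quantity is $2\tau/T$. Therefore
$$\mathcal E_{\rm clean}\le\frac12+\frac\kappa{4096}+\frac1T.\tag{11}$$

**No case.** Let $f$ be any circulation. We first show that
$$|x_e|\le\tfrac12\quad\Longrightarrow\quad\Psi_e\ge\frac{\kappa\,\omega_e}{512\,T^2}.\tag{12}$$
By (9), we may subtract the tangent to $H$ at $x_e$ in the first term of $\Psi_e$. That term is then at least
$$\frac12\sum_{e'\prec e}\omega_{e'}\min\big(|x_{e'}-x_e|,\tfrac12\big)^2.$$

Measure vertical flows in units of $U_e/(mT)$, and let $z$ be the resulting switch flows. Measure energy in units of $\omega_e/(mT^2)$. The contributions to $\Psi_e$ are as follows:

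- Switch $\alpha$ contributes $\operatorname{dist}(z_\alpha,Z_\alpha)/42$.
- A rung contributes the absolute value of its flow.
- A single-wire edge with $|x_{e'}-x_e|\ge1/(8T)$ contributes at least $1/(128T)$.

Take a vertex $v$ with $|\operatorname{div}z(v)|\ge1/2$, and consider its wire between layers $k$ and $T-k$. If the rungs touching it carry total absolute flow at least $1/4$, charge half their energy to $v$. This is at least $1/8$.

Otherwise, conservation along the wire gives $|x_{e'}-x_{e''}|\ge1/(4T)$ for every edge $e'$ before the window and every edge $e''$ after it. There are at least $T/4$ edges on each side. Pairing them shows that at least $T/4$ edges differ from $x_e$ by at least $1/(8T)$. Together they contribute at least $1/512$.

Each such vertex thus receives at least $1/512$, and no energy is charged twice. Since $1/42\ge4/512$, inequality (3) proves (12).

Suppose now that $\sum_e\Psi_e\le1/16$. Then $\sum_e\omega_eH(x_e)\le1/16$ in every generation. As $H(x)>1/8$ for $|x|>1/2$, the edges with $|x_e|\le1/2$ carry at least half of the total $\omega$ in each generation. Summing (12) over the $L=T^2$ generations gives $\sum_e\Psi_e\ge\kappa/1024$. This bound also holds if $\sum_e\Psi_e>1/16$. Hence
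$$\mathcal E_{\min}\ge\frac12+\frac\kappa{1024}-\frac1T.\tag{13}$$
The bounds (11) and (13) differ by at least $\kappa/2048$.

### C.3 The doubling dimension

View the network as a metric graph, including the points inside its edges. We show that its doubling dimension is $O(d)$.

In one block, every edge has $\ell_\infty$-length one in $\mathbb Z^{1+d}$. Conversely, one can join two vertices by following a wire to the correct layer and then using rungs. Their hop distance is therefore between one and three times their $\ell_\infty$-distance.

Horizontal position is a $1$-Lipschitz function on the whole network. So there is no shortcut between the terminals of any block. Distances between the vertices of a block are thus exactly its scaled hop distances. Degrees are $2^{O(d)}$, and substitution does not increase them because terminals have degree one.

For $i\ge0$, divide the network into *$i$-pieces*. These are the subnetworks replacing horizontal edges of generation $i$, together with segments of length $T^{-i}$ on all remaining edges. Each piece has diameter at most $2T^{-i}$. It meets other pieces only at its two terminals, which are $T^{-i}$ apart.

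Let a set have diameter $R>0$, and choose $i\ge0$ with $T^{-i-1}\le R/20<T^{-i}$. The degree bound shows that the set meets $2^{O(d)}$ of the $i$-pieces. Its intersection with a segment splits into two sets of diameter at most $R/2$.

In a block piece, each point of the set is within $2T^{-i-1}\le R/10$ of a block vertex. After scaling coordinates by $T^{-i-1}$, these vertices lie in a cube of side $1.2R$. Split that cube into $12^{d+1}$ cubes of side $R/10$. Each gives a subset of diameter at most $3R/10+2R/10=R/2$. Hence the doubling dimension is at most $C_1d$ for an absolute constant $C_1$.

### C.4 The reduction

For every switch, $\ell_eu_e$ is an integer multiple of $T^{-L-1}m^{-L}$. Therefore
$$\lambda=\frac1{42\,|V|\,T^{L+1}m^L},\qquad w_e=\lambda/u_e$$
is a resolution. Use the compatible cost $c=c_G$. The switches created in one round have $\sum\ell_eu_e\le3/T^2$, so $B\le7$.

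Choose $\zeta$ and $\varepsilon_0$ to be sufficiently small absolute constants. By (2), (11) and (13), an $\varepsilon_0$-accurate algorithm distinguishes the two cases of Proposition 5.

For fixed $d$, all the quantities bounded by $J$ in Proposition 4 are at most $(mT)^{O(L)}$. Thus, for large $m$,
$$\log n=O\big(T^2\log(mT)\big)=O(m^{2/d}\log m)\le m^{3/d}.$$

Given $D\ge C_1$, take $d=\lfloor D/C_1\rfloor$, so that $D\le2C_1d$. An algorithm running in time $\exp((\log n)^{\beta D})$ would solve the gap problem in time
$$\exp\big(O(m^{3/d}+m^{6C_1\beta})\big).$$
By Proposition 5, 3-SAT with $N$ variables reduces to instances with $m\le N^{C_2}$, for an absolute constant $C_2$. Take $\beta=1/(12C_1C_2)$, and take $D_0$ large enough that $d\ge6C_2$. The total time is then $\exp(O(\sqrt N))$, contradicting ETH. ∎

## D. Proof of Theorem 3

It suffices to treat connected graphs $\Gamma$. Every connected component of a Yes instance is a Yes instance, and some connected component of a No instance is a No instance.

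Number the vertices $1,\dots,m$ and the arcs $1,2,\dots$; there are at most $3m/2$ arcs. Place vertex $i$ at $(3i,0,0)$ or $(3i,2m,0)$, according to its side. Assign its arcs distinct first coordinates among $3i-1,3i,3i+1$.

Draw arc $\alpha$ as follows. At each end, move to the assigned first coordinate, rise to height $\alpha$, and move along the second axis until that coordinate equals $m$. Join the two resulting points along the first axis. Distinct arcs use distinct columns and distinct heights, so these lattice paths are internally disjoint. Their lengths lie between $2m$ and $12m$.

Dilate the drawing by $\sigma$, the least multiple of $42$ with $\sigma^{p-1}\ge18m^2$. Make each path a switch of size $u_\alpha$ and offset $t_\alpha$. Then $\lambda=w_\alpha=1$ is a resolution, and the vertices of $G$ are the lattice points of the drawing.

We check that $c(x,y)=\Vert x-y\Vert_p^p$ is compatible. It equals one on each step. If $\Vert x-y\Vert_\infty<\sigma$, the two points lie on equal or adjacent edges of the dilated lattice, so
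$$c_G(x,y)\le\Vert x-y\Vert_1\le\Vert x-y\Vert_p^p.$$
The last inequality holds because the coordinates are integers. Otherwise $c(x,y)\ge\sigma^p\ge18m^2\sigma$, which is at least the total length of $G$.

In the Yes case, $\mathcal E_{\rm clean}=0$. In the No case, applying (3) to circulations gives
$$\mathcal E_{\min}\ge\frac{2m\sigma}{42}\cdot\frac{\kappa m}4=\frac{\kappa m^2\sigma}{84}.$$
Also $B\le73m^2\sigma$. By (2), an $\varepsilon_0$-accurate algorithm separates the two cases when $\varepsilon_0$ and $\zeta$ are small absolute constants. For fixed $p>1$, both $\sigma$ and the instance size are polynomial in $m$. ∎
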